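# What a Batch Is Worth in Performative Policy Learning with Softmax Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast a principal can optimize a treatment policy from $T$ deployments, each to $n$ strategic agents. Agents have unknown private costs and choose among $K$ levels of a manipulatable feature by a softmax rule. Chen, Chen and Li [1] gave an $O(1/T)$ bound, plus estimation error, on the squared gradient of a concave policy value. We show that the best possible rate is a power of $T$ whose exponent is set by the batch size.

Assume that treatment effects are known, exploration can be personalized, and the value is concave on a box around the policy class. Let $K$ be large compared with $T$. For every even $k\ge2$, if $K^{\max(1,k-2)}\ll n\le K^{k-1+o(1)}$, then the minimax optimality gap is $T^{-k}$ up to a power of $\log T$. For every $n=K^\alpha$ with $\alpha>1$, the exponent lies between $\alpha$ and $\alpha+3$. Without concavity, a total of $K^\alpha$ agents leaves a gap $e^{-\Theta(\alpha)}$ for large $K$, however many deployments are used. The upper bounds concern information and do not bound running time.

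## 1 Introduction

A released decision rule changes the population to which it applies. Strategic classification [2] describes this effect through the incentives of individual agents, and performative prediction [3] describes it through a map from models to distributions. In both settings the principal learns the response by deploying rules, and deployments are expensive.

Chen, Chen and Li [1] observe that a single deployment can contain many experiments. An agent with fixed feature $v$ reacts to a policy $\pi$ only through its *evaluation vector* $\zeta=(\pi(u,v))_{u\in\mathcal U}$, where $\mathcal U$ is the finite set of levels it can move to. Different agents see different vectors. The strategic policy gradient of [1] uses this batch feedback to fit a behavior model. For a concave policy value, their Theorem 1 bounds the smallest squared gradient norm by $O(1/T)$ plus terms that vanish with $n$.

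In that guarantee, a larger batch reduces estimation error and leaves the rate in $T$ unchanged. We ask **how far the rate in $T$ can be improved** when the batch size is polynomial in $K=|\mathcal U|$.

### 1.1 Our work

We use the softmax manipulation mechanism of [1], with an arbitrary distribution of private costs. Treatment effects are known, and each agent may be shown its own evaluation vector. The value is assumed concave on a box that contains the policy class with a fixed margin. For fixed $T$ and $K\to\infty$, we obtain the following rates, up to powers of $\log T$.

| Batch size | Minimax gap |
|---|---|
| $K\ll n\le K^{1+o(1)}$ | $T^{-2}$ |
| $K^2\ll n\le K^{3+o(1)}$ | $T^{-4}$ |
| $K^{k-2}\ll n\le K^{k-1+o(1)}$, with $k\ge4$ even | $T^{-k}$ |

Between consecutive ranges, the exponent lies between the two adjacent values. We do not determine it there.

**Contributions.**

1. We prove a **lower bound for all learners**. A population of softmax agents with a concave value can force the learner to uncover hidden directions one deployment at a time. In particular, no fixed polynomial batch size gives superpolynomial convergence uniformly in $K$.
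2. We give a **matching algorithm** in the ranges above. A batch of $n\gg K^d$ choices reveals $d$ derivatives of the value. When $d$ is even, concavity compensates for the next missing derivative. The algorithm minimizes nonconvex local models, and we do not claim that it is computationally efficient.
3. We show that **concavity is needed** for such convergence. Without it, gap $\epsilon$ requires $K^{\Theta(\log(1/\epsilon))}$ agents for small fixed $\epsilon$ and large $K$, with or without adaptivity.

The lower bounds need $K$ to be large compared with $T$. They limit guarantees that scale polynomially with the number of levels, and do not predict performance in small experiments such as those of [1].

### 1.2 Related works

**Performative Prediction.** The trade-off between samples and deployments was studied in [4] for stable points. Performative optima are computed in [5, 6] under structural assumptions on the distribution map. The closest lower bound is due to Farina and Perdomo [7]. It concerns stability, and uses a distribution map designed so that one deployment returns one answer of a first-order oracle. Here the map must come from softmax agents, and the order of the information in a deployment depends on $n$.

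**Policy Learning with Strategic Agents.** Munro [8] studies treatment rules under strategic responses. Wager and Xu [9] estimate gradients from small individual perturbations, and Spall [10] uses repeated perturbations to estimate Hessians. Our estimator follows these ideas, together with the fact that choice probabilities are the gradient of a surplus function [11]. The hardness results of [12, 13] are computational, whereas ours allow unlimited computation.

**Parallel and High-Order Optimization.** For general convex functions in high dimension, polynomially many parallel queries give essentially no speedup [14, 15]. Our upper bound shows that softmax agents cannot produce those hard functions. We borrow their method of hiding random directions and apply it to the chain functions of high-order oracle complexity [16, 17]. The directions are encoded by planted parities, as in [18]. The sample cost of finding one direction hidden in a polynomial is studied in [19].

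Our outer loop is the contracting proximal method of Doikov and Nesterov [20]. Nesterov [21] showed that convexity lets second-order methods reach third-order rates. Lemma 5 is a form of this idea for every even order.

## 2 Problem Setup

### 2.1 Multi-period setting

Fix a softmax multiplier $\beta>0$. An agent has private costs $c_u\in[0,\infty]$, not all infinite. Its weights are $\lambda_u\propto e^{-\beta c_u}$.

**Assumption 1 (Softmax manipulation).** Agents are drawn independently from an unknown population. Given $\zeta\in[0,1]^{\mathcal U}$, an agent chooses level $u$ with probability
$$q_u(\zeta)=\frac{\lambda_ue^{\beta\zeta_u}}{\sum_{u'}\lambda_{u'}e^{\beta\zeta_{u'}}}.$$

Write $p(u\mid\zeta)=\mathbb E\,q_u(\zeta)$. Each deployment $t=1,\dots,T$ proceeds as follows.

1. Using earlier data and its own randomness, the principal selects $n$ vectors in $[0,1]^{\mathcal U}$.
2. Each vector is shown to one new agent.
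3. The principal observes the $n$ chosen levels.

This covers every policy in the protocol of [1] when costs are independent of $v$. Conversely, a policy that can read an identifier in $v$ can assign the vectors freely.

### 2.2 Policy value and minimax gap

The conditional average treatment effect (CATE) $\tau\in[-1,1]^{\mathcal U}$ is known and does not depend on $v$. Outcomes have a known law given the level and the treatment, so they carry no further information. The policy value is
$$V(\zeta)=\sum_u\tau_u\zeta_u\,p(u\mid\zeta).$$

A known set $A\subseteq\mathcal U$ of *anchor* levels has fixed propensity in the final policy. Define
$$\mathcal Z=\{\zeta\in[0,1]^{\mathcal U}:\zeta_u=\tfrac12\text{ for }u\in A\},\qquad \Pi=\mathcal Z\cap[\tfrac14,\tfrac34]^{\mathcal U}.$$
The learner outputs $\hat\zeta\in\Pi$, and its gap is $\max_\Pi V-V(\hat\zeta)$. Exploration may leave $\mathcal Z$.

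**Assumption 2 (Concavity).** $V$ is concave on $\mathcal Z$.

Let $R(K,n,T)$ be the smallest expected gap that a learner can guarantee over all $\tau$, $A$ and populations satisfying both assumptions.

**Remark.** Some restriction such as anchoring is needed for concavity to be meaningful. The value is affine in the direction $\mathbf 1$, so concavity on the whole cube forces $\nabla^2V\,\mathbf 1=0$. Since $\tau^\top\nabla^2V\,\mathbf 1=\beta\,\mathbb E\operatorname{Var}_{u\sim q}(\tau_u)$, almost no agent could then move between levels with different CATE.

Throughout, $k\ge2$ is even, $T\ge2$ and $K\ge3$. Positive constants $c,C$ depend only on $\beta$, $k$ and the derivative orders involved, and may change from line to line.

## 3 Main Methodology

### 3.1 Hide a chain in the population

We first show that signed mixtures of softmax responses can imitate products.

**Lemma 1.** For $1\le j\le k$ and $L\ge1$, there is a signed measure $\nu_j$ on $(0,\infty)^j$, with a density and with total variation $\|\nu_j\|\le CL^j$, such that on $[-\frac12,\frac12]^j$,
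$$\int\frac{d\nu_j(a)}{1+\sum_ia_ie^{\beta z_i}}=z_1\cdots z_j+O_j(z)+\eta_j(z).$$
Here $O_j$ is a sum of terms that each omit a variable. The function $\eta_j$ and its partial derivatives up to order two are bounded by $Ce^{-L/2}$.

Take two anchors, named $+1$ and $-1$, with CATE $+1$ and $-1$. All other levels have CATE zero. Let $m=T+1$, assume $K\ge4m+4$, and put $N=\lfloor (K-2)/(2m)\rfloor\ge K/(4m)$.

Choose disjoint blocks $E_1,\dots,E_m$, each made of $N$ pairs of non-anchor levels. A *key* $s^t\in\{\pm1\}^N$ gives the two levels in the $i$-th pair of $E_t$ the signs $\sigma(u)=s^t_i$ and $\sigma(u)=-s^t_i$. With $z=\zeta-\frac12\mathbf 1$, define
$$\rho_0=\frac14,\qquad \rho_t=\frac1{2N}\sum_{u\in E_t}\sigma(u)z_u,\qquad H(\rho)=\frac1m\sum_{t=1}^m(\rho_{t-1}-\rho_t)^k.$$

The population has two parts. We give unnormalized masses, write $M$ for their total, and write $\mathbf e_u$ for a basis vector.

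**Chain agents.** Expand each summand of $H$. For each nonconstant monomial $b\,\rho_{t_1}\cdots\rho_{t_j}$, include agents of total mass $|b|\,\|\nu_j\|$. Such an agent independently draws $a\sim|\nu_j|/\|\nu_j\|$ and uniform levels $u_i\in E_{t_i}$. Its anchor and weights are
$$\ell=-\operatorname{sign}(b)\operatorname{sign}(\nu_j(a))\prod_i\sigma(u_i),\qquad \lambda\propto\mathbf e_\ell+\sum_ia_i\mathbf e_{u_i},$$
where $\nu_j(a)$ denotes the density.

**Background agents.** Include mass $\kappa=\frac14(8m)^{-k}$ with $\lambda\propto\mathbf e_{+1}+e^{-\beta}\mathbf e_u$, and mass $\kappa$ with $\lambda\propto\mathbf e_{-1}+e^{\beta}\mathbf e_u$. In both cases $u$ is a uniform non-anchor level.

**Proposition 1.** Take $L=C\log m$ with $C$ large. For all keys, $V$ is concave on $\mathcal Z$, and every $\zeta\in\Pi$ with $|\rho_m|\le\frac18$ has gap at least $c(T\log T)^{-k}$. Moreover, $\kappa/M\ge T^{-C}$.

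A good policy must therefore correlate with the last key. The proofs are in Appendices A.1 and A.2.

### 3.2 Read derivatives from a batch

Now consider an arbitrary population, with each $\lambda$ normalized to sum to one. Define
$$W(\zeta)=\frac1\beta\,\mathbb E\log\sum_u\lambda_ue^{\beta\zeta_u},\qquad w=\mathbb E\lambda,\qquad \|h\|_w^2=\sum_uw_uh_u^2.$$
Then $\partial_uW=p(u\mid\cdot)$ and $w=\nabla W(\frac12\mathbf 1)$. The norm of a multilinear form is its largest absolute value on arguments in $[-1,1]^{\mathcal U}$.

**Lemma 2.** For $G\in\{W,V\}$, $j\ge1$ and every level $u_1$,
$$\sum_{u_2,\dots,u_j}\ \sup_{\zeta\in[0,1]^{\mathcal U}}|\partial_{u_1\dots u_j}G(\zeta)|\le Cw_{u_1}.$$
Consequently $\|\nabla^jG\|\le C$. If $j\ge2$ and $\|h\|_\infty\le1$, then also $|\nabla^jV[h,\dots,h]|\le C\|h\|_w^2$.

**Lemma 3.** Let $d\ge1$, $\delta\in(0,\frac12]$ and $\zeta\in[\frac14,\frac34]^{\mathcal U}$. One deployment with $n\ge\delta^{-C}K^d$ yields estimates of $w$, $\nabla^jW(\zeta)$ and $\nabla^jV(\zeta)$ for $1\le j\le d$. With probability at least $1-\delta$, all errors have norm at most $\delta$.

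The identity of the chosen level supplies one index of each tensor. Random perturbations supply the others.

### 3.3 Accelerated policy optimization

Algorithm 1 solves $I$ proximal subproblems and spends $J$ deployments on each. Put $A_i=i^k$ and $\theta_i=1-A_{i-1}/A_i\le k/i$. Given $x_{i-1},y_{i-1}\in\Pi$, the $i$-th subproblem is to minimize over $\Pi$ the function
$$F_i(y)=-A_iV\big((1-\theta_i)x_{i-1}+\theta_iy\big)+\tfrac12\|y-y_{i-1}\|_w^2.$$
At $y\in\Pi$ we use the local model
$$\mu(h)=\nabla F_i(y)[h]+C_0S(h),\qquad S(h)=\|h\|_w^2+\sum_{j=2}^{k-2}\big|\nabla^jF_i(y)[h,\dots,h]\big|,$$
where $C_0$ is the constant of Lemma 5. The model needs derivatives only up to order $d=\max(1,k-2)$.

> **Algorithm 1.**
> 1. Set $x_0=y_0=\frac12\mathbf 1$.
> 2. For $i=1,\dots,I$:
>    - Set $y=y_{i-1}$.
>    - Repeat $J$ times: apply Lemma 3 at $(1-\theta_i)x_{i-1}+\theta_iy$, form the plug-in estimate $\hat\mu$, and replace $y$ by $y+\arg\min_{h\in\Pi-y}\hat\mu(h)$.
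>    - Set $y_i=y$ and $x_i=(1-\theta_i)x_{i-1}+\theta_iy_i$.
> 3. Output $x_I$.

## 4 Theoretical Analysis

### 4.1 Overview

For the lower bound, we measure the alignment of a vector with the $t$-th key by
$$\Delta_t(\zeta)=\sup_{r\in\mathbb R}\Big|\frac1{2N}\sum_{u\in E_t}\sigma(u)\mathbf 1\{\zeta_u\le r\}\Big|.$$
Integrating over level sets shows that every nonincreasing $g:[0,1]\to[0,1]$ satisfies
$$\big|\mathbb E_{u\in E_t}[\sigma(u)g(\zeta_u)]\big|\le\Delta_t(\zeta).\tag{1}$$
Since the signs are balanced, taking $g(r)=1-r$ gives $|\rho_t|\le\Delta_t$.

Let $p^{(t)}$ be the choice law obtained by giving an independent uniform anchor to every chain agent whose monomial involves a block after $E_t$. This law depends only on $s^1,\dots,s^t$.

**Lemma 4.** For the population of Proposition 1, every $1\le t\le T$ and every $\zeta\in[0,1]^{\mathcal U}$,
$$\chi^2\big(p(\cdot\mid\zeta)\,\big\|\,p^{(t)}(\cdot\mid\zeta)\big)\le T^C\max_{i\ge t}\Delta_i(\zeta)^{2(k-1)}.$$

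Without knowledge of a key, $\Delta_i^2$ is about $1/N$. This is the source of the threshold $K^{k-1}$.

For the upper bound, we need the model to capture curvature although it omits the derivative of order $k-1$.

**Lemma 5.** Under Assumptions 1 and 2, there is $C_0=C_0(\beta,k)\ge1$ with the following property. For $y,y+h\in\Pi$, the quantity $D(h)=F_i(y+h)-F_i(y)-\nabla F_i(y)[h]$ satisfies
$$S(h)/C_0\le D(h)\le C_0S(h).$$

### 4.2 Minimax rates

**Theorem 1 (Lower bound).** For each $\beta>0$ and even $k\ge2$,
$$R(K,n,T)\ge\frac{c}{(T\log T)^k}$$
holds in each of the following cases:

1. $n\le K^{k-1}/(T\log K)^C$;
2. $T$ is fixed, $n\le K^{k-1+o(1)}$, and $K$ is sufficiently large.

**Theorem 2 (Upper bound).** For each $\beta>0$ and even $k\ge2$, if $n\ge T^CK^{\max(1,k-2)}$, then Algorithm 1 gives
$$R(K,n,T)\le C\Big(\frac{\log T}{T}\Big)^k.$$

The proofs are in Appendices A.7 and A.8. Together the theorems give the table in Section 1.1. They also bound the exponent at all other superlinear polynomial batch sizes.

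**Corollary 1.** Fix $\beta>0$ and $\alpha>1$, and let $n=\lfloor K^\alpha\rfloor$. As $T\to\infty$,
$$T^{-\alpha-3-o(1)}\le\liminf_{K\to\infty}R(K,n,T)\le\limsup_{K\to\infty}R(K,n,T)\le T^{-\alpha+o(1)}.$$

To see this, apply Theorem 1 with the smallest even $k\ge\alpha+1$, and Theorem 2 with the smallest even $k\ge\alpha$.

The lower bound also applies to stationarity, the criterion used in [1]. By concavity, the gap is at most half the $\ell_1$ norm of the gradient in the non-anchor coordinates. The hard instances have a known CATE, bounded gradients, analytic choice probabilities, and overlap $p(u\mid\zeta)\ge T^{-C}/K$. The estimation term in [1] additionally involves an RKHS norm of the behavior model, which we do not bound.

## 5 Necessity of Concavity

Under concavity, Theorem 2 drives the gap to zero with a number of agents whose exponent in $K$ stays fixed. This fails for general softmax populations.

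**Theorem 3.** Fix $\beta>0$ and $\alpha\ge2$, and impose only Assumption 1.

1. For sufficiently large $K$, every learner that observes at most $K^\alpha$ agents in total has expected gap at least $e^{-C\alpha}$ on some instance. The number of deployments is unrestricted, and $C$ depends only on $\beta$.
2. One deployment with $\lfloor K^\alpha\rfloor$ agents achieves expected gap at most $2\tanh(\beta/4)^{\alpha-1}+o(1)$ as $K\to\infty$, uniformly over instances.

The proof is in Appendix A.9.

## 6 Conclusion

For softmax agents with many levels and a concave value, batch size determines the exponent of convergence. Corollary 1 can be summarized as
$$\log\frac1{\text{gap}}=\Big(\frac{\log n}{\log K}+O(1)\Big)\log T,$$
and the exponent is exactly $k$ in the ranges of Section 1.1. It remains open where the exponent changes between $n=K^{k-1}$ and $n=K^k$, and whether the optimal rates can be attained in polynomial time for every $k$.

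## A Proofs

### A.1 Proof of Lemma 1

Let $X_0,\dots,X_j$ be independent standard exponentials. Then $G_i=\log(X_0/X_i)$ is standard logistic. With $r_i=-\log a_i$, conditioning on $X_0$ gives
$$\frac1{1+\sum_ia_ie^{\beta z_i}}=\Pr[\,G_i+\beta z_i\le r_i\text{ for all }i\,].$$

Fix a smooth, compactly supported $\varphi_0$ with $\varphi_0(t)=t$ on $[-1,1]$, and let $\varphi(t)=L\varphi_0(t/L)$. Define $\nu_j$ by giving $r$ the signed density $\beta^{-j}\prod_i(-\varphi'(r_i))$. Its total variation is at most $CL^j$. By Fubini's theorem, the integral in the lemma equals
$$\beta^{-j}\,\mathbb E\prod_i\varphi(G_i+\beta z_i).$$

Replacing $\varphi$ by the identity gives $z_1\cdots z_j+O_j(z)$. The difference between the two integrands vanishes unless $\max_i|G_i|>L-\beta/2$, an event of probability at most $Ce^{-L}$. We have $|\varphi(t)|\le C|t|$ and $|\varphi'|,|\varphi''|\le C$. Thus the difference and its first two derivatives in $z$ are bounded by $C\prod_i(1+|G_i|)$. The Cauchy–Schwarz inequality gives the bound on $\eta_j$. ∎

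### A.2 Proof of Proposition 1

On $\mathcal Z$, a chain agent has expected reward $\frac\ell2(1+\sum_ia_ie^{\beta z_{u_i}})^{-1}$. Apply Lemma 1. The terms of $O_j$ average to zero, because the $u_i$ are independent and the signs in each block are balanced. A monomial therefore contributes
$$-\frac b2\Big(\rho_{t_1}\cdots\rho_{t_j}+\mathbb E\Big[\eta_j(z_{u_1},\dots,z_{u_j})\prod_i\sigma(u_i)\Big]\Big)$$
to $MV$. Adding the background agents gives
$$-2MV=\text{const}+H(\rho)+\frac{\kappa}{K-2}\sum_{u\notin A}r(z_u)+\eta(z),\tag{2}$$
where $\eta$ collects the error terms and
$$r(z)=\frac1{1+e^{\beta(1-z)}}+\frac1{1+e^{\beta(1+z)}}.$$
On $[-\frac12,\frac12]$ we have $0\le r\le1$ and $r''\ge c$.

There are at most $(k+1)m$ monomials, each with $|b|\le2^k/m$. Hence $M\le CL^k$ and $|\eta|\le Ce^{-L/2}$. Each block appears in at most $2(k+1)$ monomials, and a given $u_i$ equals a given level with probability at most $1/(2N)$. So every row of $\nabla^2\eta$ has absolute sum at most $Ce^{-L/2}/(mN)\le Ce^{-L/2}/K$. This also bounds its spectral norm.

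Choose $L$ to be a large multiple of $\log m$. Then $|\eta|\le\kappa/2$, and the background Hessian, which is at least $c\kappa/K$ times the identity, dominates $\nabla^2\eta$. Since $H$ is convex and $\rho$ is linear in $z$, the right side of (2) is convex. Also $\kappa/M\ge c(T\log T)^{-k}\ge T^{-C}$.

The point with $z_u=\sigma(u)/4$ on the blocks and $z_u=0$ elsewhere belongs to $\Pi$ and has $H=0$. If $|\rho_m|\le\frac18$, Jensen's inequality gives $H\ge(8m)^{-k}=4\kappa$. By (2), the gap is then at least $(4\kappa-\kappa-\kappa)/(2M)=\kappa/M$. ∎

### A.3 Proof of Lemma 2

We have $\partial_{u'}q_u=\beta q_u(\mathbf 1\{u=u'\}-q_{u'})$. By induction, $\partial_{u_1\dots u_j}W$ is a linear combination, over partitions $\mathcal P$ of $\{1,\dots,j\}$, of the terms
$$\mathbb E\prod_{B\in\mathcal P}q_{u_{\min B}}\,\mathbf 1\{u_i\text{ is constant on }B\}.$$
The coefficients depend only on $\beta$ and $\mathcal P$. On the cube, $q_u\le e^\beta\lambda_u$. Substituting this bound and summing over $u_2,\dots,u_j$ gives at most $e^{j\beta}w_{u_1}$ per partition. This proves the claim for $W$.

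The claim for $V=\sum_u\tau_u\zeta_u\partial_uW$ follows from
$$\partial_{u_1\dots u_j}V=\sum_u\tau_u\zeta_u\,\partial_{u\,u_1\dots u_j}W+\Big(\sum_{i=1}^j\tau_{u_i}\Big)\partial_{u_1\dots u_j}W.\tag{3}$$
For the last assertion, use $|h_{u_1}\cdots h_{u_j}|\le(h_{u_1}^2+h_{u_2}^2)/2$ and the symmetry of partial derivatives. ∎

### A.4 Proof of Lemma 3

We first estimate $\nabla^jW(x)$, for $x\in[\frac18,\frac78]^{\mathcal U}$, with error and failure probability at most $\varepsilon\le\frac12$. Let $\gamma\le1/(8d)$. For each agent, draw independent uniform sign vectors $\xi^2,\dots,\xi^j$. Show the agent $x'=x+\gamma\sum_i\xi^i$, observe its choice $u$, and form
$$X[h^1,\dots,h^j]=\gamma^{1-j}h^1_u\prod_{i=2}^j\langle\xi^i,h^i\rangle.$$

The $(u_1,\dots,u_j)$ entry of $\mathbb EX$ is $\gamma^{1-j}\mathbb E[\xi^2_{u_2}\cdots\xi^j_{u_j}\partial_{u_1}W(x')]$. A uniform sign $\xi$ satisfies $\mathbb E[\xi g(\xi)]=\frac12\int_{-1}^1g'$. Applying this to the $j-1$ displayed signs shows that the entry is an average of $\partial_{u_1\dots u_j}W$ over points within sup-distance $d\gamma$ of $x$. By Lemma 2 at order $j+1$, the absolute biases of all entries sum to at most $C\gamma$. Take $\gamma=c\varepsilon$, so that the bias is at most $\varepsilon/2$.

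For sign vectors $h^1,\dots,h^j$,
$$|X[h^1,\dots,h^j]|\le\gamma^{1-j}K^{j-1},\qquad \mathbb E\,X[h^1,\dots,h^j]^2=\gamma^{2-2j}K^{j-1}.$$
The norm of a multilinear form is attained at sign vectors, of which there are $2^{jK}$ tuples. By Bernstein's inequality and a union bound, averaging over $\varepsilon^{-C}K^j$ agents gives the required accuracy and confidence. The case $j=1$, $x=\frac12\mathbf 1$ estimates $w$.

By (3), it remains to estimate $\nabla^{j+1}W(\zeta)[g,\cdot]$, where $g_u=\tau_u\zeta_u$. For $\gamma'\le\frac18$, Lemma 2 shows that this form is within $C\gamma'$ of
$$\big(\nabla^jW(\zeta+\gamma'g)-\nabla^jW(\zeta)\big)/\gamma'.$$
Take $\gamma'=c\delta$ and then $\varepsilon=c\delta\gamma'$. Split the batch equally among the $2d+1$ estimates needed. ∎

### A.5 Proof of Lemma 4

Consider a monomial that involves a block after $E_t$. It comes from $(\rho_{i-1}-\rho_i)^k$ with $i\ge t+1\ge2$. It therefore has degree $k$ and involves only blocks with index at least $t$. Put $\Delta=\max_{i\ge t}\Delta_i(\zeta)\le1$ and $g_u=e^{\beta\zeta_u}$, and condition on $a$.

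Given $u_1,\dots,u_k$, the probability of having anchor $\ell$ differs between the two laws by $\pm\frac12\prod_i\sigma(u_i)$. The leading sign does not depend on the $u_i$. We use the identity
$$\frac1{g_\ell+\sum_ia_ig_{u_i}}=\int_0^\infty e^{-\omega g_\ell}\prod_ie^{-\omega a_ig_{u_i}}\,d\omega.$$

Regard the $k$ summands $a_i\mathbf e_{u_i}$ as separate options. Consider the event that the anchor is $\ell$, option $i$ is chosen, and $u_i=u$. Its probability differs between the laws by at most
$$\frac1{4N}\int_0^\infty a_ig_ue^{-\omega(g_\ell+a_ig_u)}\prod_{i'\ne i}\Big|\mathbb E\big[\sigma(u_{i'})e^{-\omega a_{i'}g_{u_{i'}}}\big]\Big|\,d\omega\le\frac{\Delta^{k-1}}{4N},$$
where we used (1). In the same way, the probability of choosing a given anchor differs by at most $\Delta^k/2$.

Average over $a$ and the monomials. Then $|p-p^{(t)}|$ is at most $k\Delta^{k-1}/(2N)$ at each non-anchor level and at most $\Delta^k/2$ at each anchor. The background agents ensure that $p^{(t)}$ is at least $T^{-C}/K$ at each non-anchor level and at least $T^{-C}$ at each anchor. Summing $(p-p^{(t)})^2/p^{(t)}$ and using $K/N\le4m$ proves the claim. ∎

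### A.6 Proof of Lemma 5

Since $\|h\|_\infty\le\frac12$, the point $y+th$ lies in $\mathcal Z$ for $t\in[-\frac12,1]$. On this interval let $\psi(t)=\nabla^2F_i(y+th)[h,h]$. Concavity, Lemma 2 and $A_i\theta_i^k\le k^k$ give
$$\psi\ge\|h\|_w^2,\qquad |\psi^{(k-2)}|\le C\|h\|_w^2,\qquad D(h)=\int_0^1(1-t)\psi(t)\,dt\ge\tfrac12\|h\|_w^2.$$
This proves the lemma for $k=2$.

For $k\ge4$, let $P$ be the Taylor polynomial of $\psi$ at zero of degree $k-3$. Then $|\psi-P|\le C\|h\|_w^2$. The coefficients of $P$ up to degree $k-4$ are $\nabla^jF_i(y)[h,\dots,h]/(j-2)!$ for $2\le j\le k-2$, so they are bounded by $S(h)$. The remaining coefficient has odd degree. The two inequalities $\psi(\pm\frac12)\ge0$ therefore bound its absolute value by $CS(h)$. Hence $\psi\le CS(h)$ on $[0,1]$, and $D(h)\le CS(h)$.

Conversely,
$$\int_0^1(1-t)|P(t)|\,dt\le D(h)+C\|h\|_w^2\le CD(h).$$
All norms on polynomials of degree at most $k-3$ are equivalent. So every coefficient of $P$ has absolute value at most $CD(h)$, and $S(h)\le CD(h)$. ∎

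### A.7 Proof of Theorem 1

Use the population of Proposition 1 with independent uniform keys. Let $\mathbb P$ be the joint law of the keys, the learner's random seed and the data. Let $\mathbb Q$ be the corresponding law when deployment $t$ is answered according to $p^{(t)}$. Treat the output as the only vector of deployment $m=T+1$.

Let $\Gamma\le T^C$ be the factor in Lemma 4. Define recursively
$$B_t=\log(Kn)+\Gamma n\sum_{i<t}(B_i/N)^{k-1}.$$
Let $\mathcal G_t$ be the event that every vector $\zeta$ of deployment $t$ satisfies $\Delta_i(\zeta)^2\le B_t/N$ for all $i\ge t$.

Under $\mathbb Q$, these vectors are independent of $s^t,\dots,s^m$. For a fixed threshold, the sum defining $\Delta_i$ consists of $N$ independent centered terms in $[-1,1]$, one per pair. There are at most $2N$ relevant thresholds. Hoeffding's inequality gives
$$\mathbb Q(\mathcal G_t^c)\le4Nmn\,e^{-2B_t}\le2Kn\,e^{-2B_t}.$$

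Let $\Lambda_t$ be the likelihood ratio $d\mathbb P/d\mathbb Q$ through deployment $t$, with $\Lambda_0=1$. The event $\mathcal G_t$ is determined by the keys, the seed and the earlier data. Given these, the $n$ responses are independent under both laws. By Lemma 4, on $\mathcal G_t$ the conditional second moment of $\Lambda_t/\Lambda_{t-1}$ under $\mathbb Q$ is at most $\exp(\Gamma n(B_t/N)^{k-1})$. Induction gives
$$\mathbb E_{\mathbb Q}\big[\Lambda_{t-1}^2\mathbf 1_{\mathcal G_1\cap\dots\cap\mathcal G_{t-1}}\big]\le\frac{e^{B_t}}{Kn}.$$
By the Cauchy–Schwarz inequality,
$$\mathbb P(\mathcal G_1\cap\dots\cap\mathcal G_{t-1}\cap\mathcal G_t^c)\le\sqrt{2e^{-B_t}}\le\sqrt{2/K}.$$
Summing over $t$ gives $\mathbb P(\mathcal G_m)\ge1-m\sqrt{2/K}$.

In case 1, with $C$ large, induction using $N\ge K/(4m)$ gives $B_t\le(k+1)\log K$ for all $t\le m$. Since $n\ge1$, the hypothesis also forces $K\ge T^{C/(k-1)}$. In case 2, $T$ is fixed and induction gives $B_t\le K^{o(1)}$. In both cases,
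$$K\ge4m+4,\qquad m\sqrt{2/K}\le\tfrac12,\qquad B_m/N\le\tfrac1{64}.$$

Thus the output has $|\rho_m|\le\frac18$ with probability at least $\frac12$. The gap is always nonnegative, so Proposition 1 bounds its expectation below by $c(T\log T)^{-k}$. Some fixed choice of keys has at least this expected gap. ∎

### A.8 Proof of Theorem 2

Set $J=\lceil C\log T\rceil$ and $I=\lfloor T/J\rfloor$. If $I=0$, then $T$ is bounded by a constant and the claim follows from $|V|\le1$. Otherwise apply Lemma 3 with $\delta=T^{-C'}$ for a large constant $C'$. With probability at least $1-T\delta$, all estimates are accurate. On this event every model satisfies
$$\sup_{h\in\Pi-y}|\hat\mu(h)-\mu(h)|\le\delta':=CI^k\delta.$$

**Inner loop.** Let $\bar y$ minimize $F_i$ on $\Pi$. At the current point $y$, put $\bar h=\bar y-y$ and $t=C_0^{-2}$. Every term of $S$ is homogeneous of degree at least two, so Lemma 5 gives
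$$\mu(t\bar h)\le t\nabla F_i(y)[\bar h]+C_0^2t^2D(\bar h)=-t\big(F_i(y)-F_i(\bar y)\big).$$
Lemma 5 also gives $F_i(y+h)-F_i(y)\le\mu(h)$ for every feasible $h$. The next iterate $y^+$ therefore satisfies
$$F_i(y^+)-F_i(\bar y)\le(1-C_0^{-2})\big(F_i(y)-F_i(\bar y)\big)+2\delta'.$$
The initial difference is at most $2I^k+1$. With the constants in $J$ and $\delta$ large enough, we obtain $F_i(y_i)-F_i(\bar y)\le I^{-2}$.

**Outer loop.** Let $\zeta^*$ maximize $V$ on $\Pi$. Strong convexity gives
$$F_i(y)\ge F_i(\bar y)+\tfrac12\|y-\bar y\|_w^2\qquad(y\in\Pi).$$
In particular, $\|y_i-\bar y\|_w\le\sqrt2/I$. The diameter of $\Pi$ in $\|\cdot\|_w$ is at most $\frac12$. Hence
$$\begin{aligned}
-A_iV(x_i)+\tfrac12\|y_i-\zeta^*\|_w^2
&\le F_i(\bar y)+\tfrac12\|\bar y-\zeta^*\|_w^2+2/I\\
&\le F_i(\zeta^*)+2/I\\
&\le-A_{i-1}V(x_{i-1})-(A_i-A_{i-1})V(\zeta^*)+\tfrac12\|y_{i-1}-\zeta^*\|_w^2+2/I.
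\end{aligned}$$
The last step uses the concavity of $V$. Summing over $i$ gives $I^k(V(\zeta^*)-V(x_I))\le3$.

The failure event adds at most $2T\delta\le T^{-k}$ to the expected gap. Since $I\ge T/(2J)$, the theorem follows. ∎

### A.9 Proof of Theorem 3

**Lower bound.** Let $k$ be the smallest even integer with $k\ge\alpha+2$. Use the anchors and CATE of Section 3.1, with a single block of $N=\lfloor(K-2)/2\rfloor$ pairs and a uniform key.

Half of the agents have $\lambda\propto\mathbf e_\ell+\mathbf e_u$, with an independent uniform anchor $\ell$ and a uniform non-anchor level $u$. They contribute zero value on $\mathcal Z$. The other half draw independent uniform $u_1,\dots,u_k\in E_1$ and have
$$\ell=\prod_i\sigma(u_i),\qquad \lambda\propto\mathbf e_\ell+\frac1k\sum_i\mathbf e_{u_i}.$$
On $\mathcal Z$, this gives
$$V(\zeta)=\frac14\int_0^\infty e^{-\omega}\Big(\mathbb E_{u\in E_1}\big[\sigma(u)\exp(-\omega e^{\beta z_u}/k)\big]\Big)^kd\omega.$$
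By (1), $V\le\Delta_1^k/4$. At $z=\sigma/4$, restricting the integral to $[k,2k]$ gives $V\ge e^{-Ck}$, with $C$ depending only on $\beta$.

Allow a separate deployment for each agent. Let $\mathbb Q$ be the law in which every anchor is independent and uniform. The calculation of Lemma 4 bounds the $\chi^2$ divergence of one response by $C\Delta_1^{2(k-1)}$.

Call a vector *bad* if $\Delta_1^2>k\log K/N$. Under $\mathbb Q$, the learner is independent of the key. By Hoeffding's inequality, the probability that any deployed vector or the output is bad is at most $4N(K^\alpha+1)K^{-2k}=o(1)$.

Stop the likelihood ratio just before the first bad vector is answered. Its second moment is at most
$$\exp\big(CK^\alpha(k\log K/N)^{k-1}\big)=1+o(1).$$
By the Cauchy–Schwarz inequality, a bad vector has probability $o(1)$ under the true law as well. The expected value of the output is therefore $o(1)$. Since $k\le3\alpha$, the first claim follows.

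**Upper bound.** Put $d=\lceil\alpha\rceil-1$ and normalize each $\lambda$ to sum to one. Since $d<\alpha$, Lemma 3 estimates $\nabla^jW(\frac12\mathbf 1)$ for all $j\le d$, with error and failure probability $o(1)$.

Near $h=0$, with the logarithm on the left taken entrywise,
$$\beta W\big(\tfrac12\mathbf 1+\beta^{-1}\log(\mathbf 1+h)\big)=\tfrac\beta2+\mathbb E\log(1+\langle\lambda,h\rangle).$$
The $j$-th derivative of the right side at zero is $(-1)^{j-1}(j-1)!\,\mathbb E\lambda^{\otimes j}$. By the chain rule, the same derivative is a combination of the forms $\nabla^iW(\frac12\mathbf 1)$, $i\le j$, evaluated at entrywise products of its arguments. Neither the coefficients nor the number of terms depends on $K$. Thus every $\mathbb E\lambda^{\otimes j}$ with $j\le d$ is estimated with error $o(1)$.

For $\zeta\in\Pi$, put
$$h_u=\frac{e^{\beta(\zeta_u-1/2)}}{\cosh(\beta/4)}-1,\qquad g_u=\tau_u\zeta_u(1+h_u).$$
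Then $\|h\|_\infty\le\tanh(\beta/4)$ and $\|g\|_\infty\le2$. An agent's expected reward is $\langle\lambda,g\rangle/(1+\langle\lambda,h\rangle)$, which has absolute value at most one. Truncating the geometric series gives
$$\Big|V(\zeta)-\sum_{j=0}^{d-1}(-1)^j\,\mathbb E\big[\langle\lambda,g\rangle\langle\lambda,h\rangle^j\big]\Big|\le\tanh(\beta/4)^d.$$
Substitute the estimated moments into this sum and maximize it over $\Pi$. The expected gap is at most $2\tanh(\beta/4)^d+o(1)$, and $d\ge\alpha-1$. ∎
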